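# Optimal measurement times for nonparametric drift estimation from noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary diffusion in $\mathbb R^d$, with unknown $\alpha$-Hölder drift and unknown diffusion coefficient, can be measured $N$ times with additive errors. Each measurement time may depend on the earlier data. We find the minimax quadratic risk for the drift over all estimators and all such designs. At a fixed noise level, the integrated risk has order $N^{-2\alpha/(2\alpha+d+4)}$, and equally spaced times attain it for Gaussian errors. At a given point, the best design fixed in advance has the same order. A design that tracks the process reaches $N^{-2\alpha/(2\alpha+\max(d,4))}$, up to a logarithm when $d=4$, and this cannot be improved. In particular, the noise does not affect the pointwise rate when $d\ge5$. The bounds are uniform in the noise level and the time horizon.

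**Running title:** Optimal designs for noisy diffusions

**Keywords:** drift; minimax rate; noisy data; nonlinear filtering; sequential design.

## 1 Introduction

Let $(X_t)$ be a stationary solution in $\mathbb R^d$ of

$$dX_t=b(X_t)dt+\sigma(X_t)dW_t,$$

with $b$ and $\sigma$ unknown. An experimenter can afford $N$ measurements

$$Y_i=X_{t_i}+\varepsilon_i,\qquad 0\le t_1\le\dots\le t_N,$$

and may choose $t_i$ after seeing $Y_1,\dots,Y_{i-1}$. We ask how accurately $b$ can be estimated, and when the measurements should be taken.

For $d=1$, $t_i=i\delta$, sub-Gaussian errors and a drift of Besov regularity $\alpha$, Schmisser (2011) constructs an adaptive estimator whose empirical quadratic risk is at most of order $(N\delta)^{-2\alpha/(2\alpha+1)}+\delta^{1/2}$. Remark 2 of that paper optimises $\delta$ for given $N$. The outcome is $N^{-2\alpha/(6\alpha+1)}$, which never passes $N^{-1/3}$. This leaves open whether the barrier comes from the estimator, from the design or from the noise itself.

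Later work on noisy ergodic diffusions treats regular designs: see Lee *et al.* (2017) for kernel drift estimators, Nakakita and Uchida (2018) for parametric models, and Maillet and Szymanski (2024) for the invariant density. Without noise, Gobet *et al.* (2004) obtain minimax rates at a fixed step, and Chorowski and Trabs (2016) treat random times independent of the process. The choice of the times has been studied for parametric models, by dynamic programming in Javeed and Hooker (2020) and for particle tracking in Vestergaard (2016). We know of no earlier nonparametric minimax theory for the drift in which the design is optimised.

We show that, for $d=1$ and Hölder drifts, the best integrated risk is of order $N^{-2\alpha/(2\alpha+5)}$. It agrees with Schmisser's rate at $\alpha=1$, is faster for every $\alpha>1$, and approaches $N^{-1}$ as $\alpha$ grows. No sequential design does better. At a single point, sequential designs do better, and the exact order is $N^{-2\alpha/(2\alpha+4)}$. We treat all dimensions, noise levels and horizons.

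The estimator is a local polynomial regression with instrumental variables. It builds on pre-averaging (Jacod *et al.*, 2009), on the lag used by Schmisser, and on unbiased estimation of monomials in errors-in-variables models (Hausman *et al.*, 1991). Instruments and test functions in time also appear in Ruzayqat *et al.* (2026).

The main difficulty is the lower bound, because the data are not Markov and the times depend on them. We prove that $\tau^2h^{-2}$ measurements of variance $\tau^2$, however they are timed, carry at most order $h^{2\alpha+2}$ of Fisher information about details of $b$ of width $h$. The proof combines the calculus of Bakry and Émery (1985), applied to the nonlinear filter, with a corrector in the spirit of homogenisation (Bensoussan *et al.*, 1978).

Section 2 lists the assumptions and Section 3 the designs. Section 4 defines the estimator and states the upper bounds (Theorem 1) and lower bounds (Theorem 2). Section 5 works out special cases. The proofs occupy Section 6 and the Appendix.

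## 2 Model and assumptions

Fix $\alpha\ge1$ and $L\ge1$. Put $\ell=\lceil\alpha\rceil-1$, $A=[0,1]^d$, $A'=[-1,2]^d$, and let $x_0\in A$. We write $|\cdot|$ for Euclidean norms of vectors and matrices, and $^*$ for the transpose. Unless stated otherwise, the positive constants $c,C$ depend only on $d,\alpha,L$.

**Assumption 1.** $b$ and $\sigma$ are $L$-Lipschitz and $|b(0)|\le L$.

**Assumption 2.** $y\cdot b(y)\le-|y|/L$ whenever $|y|\ge L$.

**Assumption 3.** $L^{-1}\mathrm{Id}\le\sigma\sigma^*\le L\,\mathrm{Id}$.

Let $\mathcal L$, $P_t$ and $p_t$ denote the generator, the semigroup and the transition density.

**Proposition 1.** *Under Assumptions 1–3 there is a unique invariant density $\pi$. There are positive constants $\pi_0,\pi_1$, depending only on $d,L$, such that:*

*(i) $\pi\le\pi_1$, $p_t\le\pi_1$ for $t\ge1$, and $\pi\ge\pi_0$ on $A'$;*

*(ii) $\|P_kg-\pi(g)\|_{L^2(\pi)}\le Ce^{-ck}\|g\|_\infty$ for $k\in\mathbb N$;*

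*(iii) in the stationary regime, for $x\in A$, $h\le1$ and $0\le t-s\le1$,*
$$\mathbb E\big[|X_t-X_s|^2\mathbf 1_{|X_t-x|\le h}\big]\le C(t-s)h^d.$$

**Assumption 4.** $X_0\sim\pi$. On $A'$, the derivatives of $b$ of order at most $\ell$ are bounded by $L$, and those of order $\ell$ are $(\alpha-\ell)$-Hölder with constant $L$.

**Assumption 5.** The $\varepsilon_i$ are i.i.d., centred and independent of $(X,W)$, with $\mathbb E|\varepsilon_1|^2\le d\tau^2$ for a known $\tau\in[0,1]$.

The law of the errors is otherwise unknown, and $X$ need not be reversible.

## 3 Sampling designs

Let $N\ge3$ and $T\in[1,\infty]$. A *design* is a sequence of finite times $0\le t_1\le\dots\le t_N\le T$, where $t_i$ is a measurable function of $Y_1,\dots,Y_{i-1}$ and of an independent randomisation. It is *fixed* if the times do not depend on the $Y_i$. Equal times stand for readings in immediate succession. Superfluous measurements may be discarded.

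Define

$$\mathcal R_A^{\rm seq}=\inf\sup\mathbb E\int_A|\hat b-b|^2,\qquad \mathcal R_{x_0}^{\rm seq}=\inf\sup\mathbb E|\hat b(x_0)-b(x_0)|^2 .$$

The infima run over all designs and estimators, and the suprema over all models satisfying Assumptions 1–5. Restricting to fixed designs defines $\mathcal R_A^{\rm fix}$ and $\mathcal R_{x_0}^{\rm fix}$.

We use three designs. They depend on a large constant $\Lambda$ and an integer $J$ through

$$r=2^{-J},\qquad h=\Lambda r\le1,\qquad S=\lceil h^{-2\alpha-d}\rceil,\qquad n=S/r^2.$$

For $0\le j\le J$, the *cells* of level $j$ are the intervals $[k4^{-j},(k+1)4^{-j}]\subset[0,S]$. A *burst* of level $j$ at time $t$ is the mean of $1+\lfloor\tau^24^j\rfloor$ new measurements of $X_t$. Its error has second moment at most $d4^{-j}$.

To *probe* a cell $[t,t+r^2]$ of level $J$ is to take the following bursts of level $J$:

- $Z^1,\dots,Z^{d+\ell+1}$ and $Z^-$ at time $t$;
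- $\tilde Z^1,\dots,\tilde Z^\ell$ at a common time drawn uniformly in the cell;
- $Z^+$ at time $t+r^2$.

**Complete design.** All $n$ cells of level $J$ are probed. This design is fixed.

**Tracking design.** Put $\lambda_j=1+\min(j,J-j)$ and $\rho_j=2\Lambda\lambda_j2^{-j}$. Cells of level $0$ are active. At the left endpoint of an active cell of level $j<J$, take a *screening* burst of level $j$. The four subcells become active if this burst lies within $\rho_j$ of $x_0$. Active cells of level $J$ are probed. Treating the cells depth first and from left to right respects the order of time. The procedure is aborted if it requires more than $N$ measurements.

**Regular design.** Take $t_i=i\delta$ with $\delta=r^4$, up to time $S$. Each cell of level $J$ receives $p=r^{-2}$ measurements.

## 4 Estimation

Fix $x\in A$ and let $q(z)=(z^\nu)_{|\nu|\le\ell}$ be the vector of monomials, with first entry $1$. To the $k$-th cell of level $J$ we attach an instrument $w_k$, a regressor $\hat q_k$ and a response $R_k$.

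For a probed cell, set

$$w_k=q\Big(\frac{Z^1-x}{h}\Big)\prod_{a=1}^{d+\ell+1}\mathbf 1_{|Z^a-x|\le h},\qquad R_k=\frac{Z^+-Z^-}{r^2}.$$

The entry of $\hat q_k$ for the monomial $z_{i_1}\cdots z_{i_m}$ is $\prod_{a\le m}\big((\tilde Z^a-x)_{i_a}/h\big)$.

For the regular design only, we suppose that the error law is known and has moments of all orders. Define polynomials $H_\nu$ of degree $|\nu|$ by the triangular system $\mathbb EH_\nu(y+\varepsilon_1)=y^\nu$. Choose $\varphi\in C_c^\infty(1/2,1)$ with integral $1$. Let $Y_{k,1},\dots,Y_{k,p}$ be the data of the cell, and $Z$ the mean of the first $p/2$ of them. Set $w_k=q((Z-x)/h)\mathbf 1_{|Z-x|\le h}$ and

$$\hat q_{k,\nu}=\frac1p\sum_{i=1}^p\varphi\Big(\frac ip\Big)\frac{H_\nu(Y_{k,i}-x)}{h^{|\nu|}},\qquad R_k=-\frac1{pr^2}\sum_{i=1}^p\varphi'\Big(\frac ip\Big)(Y_{k,i}-x).$$

In the tracking design, let $\iota_k$ indicate that cell $k$ is active. In the other designs, let $\iota_k=1$. Put

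$$\hat G=\frac1{nh^d}\sum_{k=0}^{n-1}\iota_kw_k\hat q_k^*,\qquad \hat R=\frac1{nh^d}\sum_{k=0}^{n-1}\iota_kw_kR_k^*.$$

Let $4c_0$ be the least eigenvalue of $\pi_0\int_{|z|\le1}qq^*$. If the procedure is not aborted and the least singular value of $\hat G$ is at least $c_0$, then $\hat b(x)^*$ is the first row of $\hat G^{-1}\hat R$. Otherwise $\hat b(x)=0$.

### 4.1 Risk of the estimator

The cost of tracking per unit time will be governed by

$$\kappa_J=\sum_{j=0}^J\lambda_j^d\big(2^{j(2-d)}+\tau^22^{j(4-d)}\big).$$

**Theorem 1.** *There are constants $\Lambda$ and $C$ such that, under Assumptions 1–5 and if $S\le T$,*
$$\mathbb E|\hat b(x)-b(x)|^2\le Ch^{2\alpha}$$
*in each of the following cases:*

*(a) the design is complete, $x\in A$ and $N\ge CSh^{-2}(1+\tau^2h^{-2})$;*

*(b) the design is tracking, $x=x_0$ and $N\ge CS\kappa_J$;*

*(c) the design is regular, $x\in A$ and $N\ge CSh^{-4}$. Here the error law is known and has all moments, and $\Lambda,C$ depend on it.*

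### 4.2 Optimisation of the bandwidth

Define

$$h_A=T^{-\frac1{2\alpha+d}}+N^{-\frac1{2\alpha+d+2}}+\Big(\frac{\tau^2}N\Big)^{\frac1{2\alpha+d+4}},$$

$$h_0=T^{-\frac1{2\alpha+d}}+N^{-\frac1{2\alpha+\max(d,2)}}+\Big(\frac{\tau^2}N\Big)^{\frac1{2\alpha+4}}.$$

Let $\tilde h_0=h_0$ if $d\notin\{2,4\}$. If $d=2$, obtain $\tilde h_0$ by replacing $N$ with $N/\ln^3N$ in the second term. If $d=4$, replace $N$ with $N/\ln^5N$ in the third term.

Summing geometric series gives

$$S\kappa_J\le C\big(h^{-2\alpha-\max(d,2)}J^{3\cdot\mathbf 1_{d=2}}+\tau^2h^{-2\alpha-4}J^{5\cdot\mathbf 1_{d=4}}\big).$$

For a large constant $C_1$, the conditions of case (a) therefore hold when $h\in[C_1h_A,2C_1h_A)$. Those of case (b) hold when $h\in[C_1\tilde h_0,2C_1\tilde h_0)$, since then $J\le C\ln N$. If this forces $h>1$, we use $\hat b=0$. Hence

$$\mathcal R_A^{\rm fix}+\mathcal R_{x_0}^{\rm fix}\le Ch_A^{2\alpha},\qquad \mathcal R_{x_0}^{\rm seq}\le C\tilde h_0^{2\alpha}.\tag{1}$$

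### 4.3 Optimality among all designs

**Theorem 2.** *If $L\ge L_0(d,\alpha)$, then for all $N\ge3$, $T\in[1,\infty]$ and $\tau\in[0,1]$,*
$$\mathcal R_A^{\rm seq}\ge ch_A^{2\alpha},\qquad \mathcal R_{x_0}^{\rm fix}\ge ch_A^{2\alpha},\qquad \mathcal R_{x_0}^{\rm seq}\ge ch_0^{2\alpha}.$$
*These bounds hold even if it is known that $\sigma=\mathrm{Id}$ and $\varepsilon_i\sim\mathcal N(0,\tau^2\mathrm{Id})$.*

Together with (1), this gives the main result.

**Corollary 1.** *If $L\ge L_0(d,\alpha)$, then uniformly in $N,T,\tau$,*
$$\mathcal R_A^{\rm seq}\asymp\mathcal R_A^{\rm fix}\asymp\mathcal R_{x_0}^{\rm fix}\asymp h_A^{2\alpha},\qquad ch_0^{2\alpha}\le\mathcal R_{x_0}^{\rm seq}\le C\tilde h_0^{2\alpha}.$$

**Remark 1.** The logarithmic factors in $\mathcal R_{x_0}^{\rm seq}$ are not determined when $d=4$, or when $d=2$ and the noise is small. The designs use $\alpha$ and $L$; adaptation to unknown smoothness is not treated.

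## 5 Examples

**No time constraint.** For $T=\infty$, the minimax risk has order $N^{-2\alpha/(2\alpha+\gamma)}$, with $\gamma$ as follows.

| Problem | $\tau=0$ | $\tau>0$ fixed |
|---|---|---|
| integrated risk, fixed or sequential designs | $d+2$ | $d+4$ |
| one point, fixed designs | $d+2$ | $d+4$ |
| one point, sequential designs | $\max(d,2)$ | $\max(d,4)$ |

The two entries of the last row hold up to logarithms when $d=2$ and $d=4$, respectively.

**Equally spaced times.** For Gaussian errors of known fixed variance, Theorem 1(c) attains $N^{-2\alpha/(2\alpha+d+4)}$ with $\delta\asymp N^{-4/(2\alpha+d+4)}$. Schmisser's sampling scheme with this step is therefore rate optimal for the integrated risk among all sequential designs.

**Matching continuous observation.** Let $d=1$ and fix $\tau>0$. The rate $T^{-2\alpha/(2\alpha+1)}$ is attainable on $A$ if and only if $N\gtrsim T^{(2\alpha+5)/(2\alpha+1)}$. It is attainable at $x_0$ if and only if $N\gtrsim T^{(2\alpha+4)/(2\alpha+1)}$.

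## 6 Proofs

### 6.1 Proof of Theorem 1

Attach independent errors to all possible bursts, whether they are taken or not. This does not change the law of the data. We define all the sums as if the procedure were never aborted.

Let $\beta$ be the matrix with rows $h^{|\nu|}\partial^\nu b(x)^*/\nu!$, and define $e_k$ by the regression equation

$$R_k=\beta^*\hat q_k+e_k .$$

Put $z_k=(X_{kr^2}-x)/h$ and $\omega(z)=(1+|z|)^{-d-1}$. Let $\mathbb E_k$ denote expectation given $(X,W)$ and the screening bursts up to time $kr^2$, and given the variables of the earlier cells. Thus $\iota_k$ is known under $\mathbb E_k$. Put $\bar q_k=\mathbb E[\hat q_k\mid X]$ in case (c), and $\bar q_k=\hat q_k$ otherwise.

The next two lemmas are proved in the Appendix.

**Lemma 1.** *For $\Lambda$ large enough,*
$$|\mathbb E_kw_ke_k^*|\le C_\Lambda h^\alpha\omega(z_k),\qquad \mathbb E_k|w_ke_k^*|^2\le C_\Lambda r^{-2}\omega(z_k),\tag{2}$$
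$$\mathbb E_k|w_k\bar q_k^*|^2\le C\omega(z_k)^2,\qquad \mathbb E_k\big|w_k\bar q_k^*-(qq^*)(z_k)\mathbf 1_{|z_k|\le1}\big|\le\eta_\Lambda(z_k).\tag{3}$$
*The function $\eta_\Lambda$ does not depend on $h$, $x$ or the unknown parameters, and $\int\eta_\Lambda\to0$ as $\Lambda\to\infty$.*

**Lemma 2.** *Let $\Xi_i$, $i\ge0$, be a fixed function of $(X_{i+s})_{0\le s\le1}$ and of the errors and uniform variables attached to the cells in $[i,i+1]$. If $\mathbb E\Xi_0^2\le Ch^{-d}$ and $|\mathbb E[\Xi_1\mid X_0]|\le C$, then $S^{-1}\sum_{i<S}\Xi_i$ has mean $O(1)$ and variance $O(h^{2\alpha})$.*

Lemma 2 applies to the sums $(nh^d)^{-1}\sum_k\zeta_k$ below whenever $\mathbb E_k\zeta_k^2\le C\omega(z_k)^2$. To see this, group the terms by unit intervals. Proposition 1(i) gives $\mathbb E\,\omega(z_k)^2\le Ch^d$, and $\mathbb E[\omega(z_k)\mid X_0]\le Ch^d$ for $kr^2\ge1$.

**Missed cells.** Suppose that $|z_k|\le1$ and $\iota_k=0$. Then the screening burst of an ancestor, of some level $j<J$, lies further than $\rho_j$ from $x_0$. Since $h\le\rho_j/2$, it lies further than $\rho_j/2$ from $X_{kr^2}$. It was taken at most $4^{-j}$ time units before $kr^2$. Markov's inequality and Proposition 1(iii) give

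$$\mathbb P(|z_k|\le1,\ \iota_k=0)\le Ch^d\sum_{j<J}4^{-j}\rho_j^{-2}\le Ch^d\Lambda^{-2}.\tag{4}$$

**The matrix $\hat G$.** Let $\bar G$ be $\hat G$ with $\bar q_k$ in place of $\hat q_k$, and let

$$\Gamma=\int_{|z|\le1}(qq^*)(z)\,\pi(x+hz)dz\ \ge\ 4c_0\,\mathrm{Id}.$$

By (3) and (4), $|\mathbb E\bar G-\Gamma|\le\pi_1\int\eta_\Lambda+C\Lambda^{-2}$. Fix $\Lambda$ so that this is at most $c_0$. By (3), Lemma 2 and Chebyshev's inequality, $\mathbb P(|\bar G-\mathbb E\bar G|>c_0)\le Ch^{2\alpha}$.

In case (c) we must also bound $\hat G-\bar G$. Given $X$ and all the instruments, the matrices $w_k(\hat q_k-\bar q_k)^*$ are independent and centred. Their conditional $L^{2a}$ norms are at most $C_ah^{-\ell}\zeta_k^{1/2}$, where $\zeta_k=|w_k|^2(1+\sup_{\text{cell }k}|X_s|)^{2\ell}$.

Bounds (18) and (19) in the Appendix give $\mathbb E_k\zeta_k^2\le C\omega(z_k)^2$. Hence $\sum_k\zeta_k\le Cnh^d$ outside an event of probability $Ch^{2\alpha}$. When this inequality holds, the Marcinkiewicz–Zygmund inequality bounds the conditional moment of order $2a$ of $\hat G-\bar G$ by

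$$C_a\big(h^{-2\ell}/(nh^d)\big)^a\le C_ah^{2a}.$$

Taking $a\ge\alpha$ gives $\mathbb P(|\hat G-\bar G|>c_0)\le Ch^{2\alpha}$.

In all cases, therefore, the least singular value of $\hat G$ is below $c_0$ with probability at most $Ch^{2\alpha}$.

**The budget.** In cases (a) and (c), the number of measurements is deterministic and at most $N$. In case (b), let $N_j$ count the cells of level $j$, active or not, whose screening burst lies within $\rho_j$ of $x_0$. The number of measurements is at most

$$2S+C\sum_{j<J}(1+\tau^24^j)N_j.$$

Adding an independent error preserves an upper bound on a density. Since $\rho_j\ge h$, each $N_j/(S4^j\rho_j^d)$ is thus an average satisfying the hypotheses of Lemma 2. The same is true of their convex combinations. The number of measurements consequently exceeds $CS\kappa_J$ with probability at most $Ch^{2\alpha}$.

**Conclusion.** On the exceptional events just considered, the error is $|b(x)|\le C$. Elsewhere it is at most $c_0^{-1}|\hat R-\hat G\beta|$, and

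$$\hat R-\hat G\beta=\frac1{nh^d}\sum_k\iota_k\mathbb E_kw_ke_k^*+\frac1{nh^d}\sum_k\iota_k\big(w_ke_k^*-\mathbb E_kw_ke_k^*\big).$$

By (2) and Lemma 2 with $\zeta_k=\omega(z_k)$, the first sum has second moment at most $Ch^{2\alpha}$. The second is a sum of martingale differences, with second moment at most $C/(nh^dr^2)\le Ch^{2\alpha}$. ∎

### 6.2 Proof of Theorem 2

From now on $\sigma=\mathrm{Id}$ and the errors are $\mathcal N(0,\tau^2\mathrm{Id})$. The number $h\in(0,1]$ will be chosen below, and $\Delta$ denotes the Laplacian.

For the integrated risk, take $M=\lfloor1/h\rfloor^d$ disjoint open cubes $A_j\subset A$ of side $h$, with centres $x_j$. For the pointwise risk, take $M=1$ and a single such cube centred at $x_0$.

Let $u\in C_c^\infty((-\frac12,\frac12)^d)$ equal $y_1^5$ near $0$, and let $\gamma$ be the standard Gaussian density. For $\theta\in[-1,1]^M$ put

$$u_j=\eta h^{\alpha+5}u\Big(\frac{\cdot-x_j}h\Big),\quad\phi_j=\Delta^2u_j,\quad\pi_\theta=\gamma+\sum_j\theta_j\phi_j,\quad b_\theta=\tfrac12\nabla\ln\pi_\theta.$$

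For a small constant $\eta>0$, we have $|\phi_j|\le\gamma/2$, and $\pi_\theta$ is the reversible density of the diffusion with drift $b_\theta$. Moreover $|\nabla^k(b_\theta(y)+y/2)|\le C_k\eta h^{\alpha-k}$ for all $k\ge0$. Since $\alpha\ge1$, we may suppose that

$$-\mathrm{Id}\le\nabla b_\theta\le-\tfrac14\mathrm{Id},\qquad|\nabla^2b_\theta|\le C/h.\tag{5}$$

If $L\ge L_0(d,\alpha)$, the drifts $b_\theta$ and their translates by vectors of $[-1,1]^d$ satisfy our assumptions.

Let $\mathcal I$ be the supremum over $\theta$ of the trace of the Fisher information.

**Proposition 2.** *Fix a design. For each bound below, the data can be enlarged so that the scores are centred and the bound holds:*

*(i) $\mathcal I\le CMTh^{2\alpha+d}$, if $T<\infty$;*

*(ii) $\mathcal I\le C+CNh^{2\alpha+2}\min(1,h^2/\tau^2)$, if $h\le N^{-1/(2\alpha+d+4)}$;*

*(iii) $\mathcal I\le C+CNh^{2\alpha+d}$, if $M=1$.*

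We first deduce the theorem. We have

$$\psi_j:=\partial_{\theta_j}b_\theta=\tfrac12\nabla(\phi_j/\pi_\theta)=\frac{\nabla(\phi_j/\gamma)}{2(1+\theta_j\phi_j/\gamma)^2}.$$

On a ball of radius $ch$ around $x_j$, $|\nabla(\phi_j/\gamma)|\ge ch^\alpha$. For either loss, the squared distance between $b_\theta$ and $b_{\theta'}$ is therefore at least $ch^{2\alpha}|\theta-\theta'|^2/M$. Given $\hat b$, let $\hat\theta$ minimise the distance from $b_\theta$ to $\hat b$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk of a real parameter from below by the inverse of the sum of the mean Fisher information and the information of the prior. Apply it to each coordinate, with a fixed smooth product prior that vanishes on the boundary and has finite information. Jensen's inequality then gives

$$\sup_\theta\mathbb E_\theta|\hat\theta-\theta|^2\ge\frac{M^2}{\mathcal I+CM}.$$

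So the risk is at least $ch^{2\alpha}$ as soon as $\mathcal I\le CM$.

For the integrated risk, $M\asymp h^{-d}$. Take for $h$ each nonzero term of $h_A$ in turn, using (i) for the first and (ii) for the others. For the pointwise risk, take each nonzero term of $h_0$. Use (i) for the first and (ii) for the third. For the second, use (ii) if $d\le2$ and (iii) if $d\ge3$.

Finally, let $\hat b_0$ estimate $b(x_0)$ from a fixed design. Define $\hat b(x)$ by applying $\hat b_0$ to the data $Y_i-x+x_0$. These come from the same design and the drift $b_\theta(\cdot+x-x_0)$. The integrated risk of $\hat b$ at $b_\theta$ is thus at most the maximal risk of $\hat b_0$. This proves $\mathcal R^{\rm fix}_{x_0}\ge ch_A^{2\alpha}$. ∎

Proposition 2 rests on the following lemma.

**Lemma 3.** *Let $K\ge0$ be an integer with $Kh^2\le\tau^2$. Start the diffusion at a known point $x$. Take $K$ noisy measurements at sequentially chosen times, and then observe $X$ exactly at a time $t_*\ge t_K$ chosen from these data. The scores of this experiment are centred, and its Fisher information has trace at most $Ch^{2\alpha+2}\kappa$, where $\kappa=1+h^4|x|^4$.*

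#### 6.2.1 Proof of Lemma 3

Measurements at time $0$ have a law free of $\theta$. Conditioning on them, we may suppose that all times are positive; if $t_*=0$ there is nothing to prove. When $K\ge1$, note that

$$K\tau^{-2}\le h^{-2},\qquad K\tau^{-4}\le h^{-4}.\tag{6}$$

Fix $\theta$, write $\pi=\pi_\theta$ and $b=b_\theta$, and put $\operatorname{div}_\pi F=\pi^{-1}\operatorname{div}(\pi F)$. Then $\mathcal L=\frac12\operatorname{div}_\pi\nabla$.

**Step 1: the filter.** Let $\mu_t(z)$ be the joint density of the data collected so far and of $X_t=z$. The times are functions of the data alone, so $\mu_t$ is computed as if they were deterministic. Define

$$m=\frac{\mu_t}{\pi\int\mu_t},\qquad g_j=\frac{\partial_{\theta_j}\mu_t}{\pi\int\mu_t},\qquad\langle F\rangle=\int Fm\pi .$$

Thus $\langle\cdot\rangle$ is the conditional expectation given the data. Between measurements, the Fokker–Planck equation and its derivative in $\theta_j$ read

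$$\partial_tm=\mathcal Lm,\qquad\partial_tg_j=\mathcal Lg_j-\operatorname{div}_\pi(\psi_jm).\tag{7}$$

We first justify the calculus used below. Put $a=\frac12\ln(\pi/\gamma)\in C_c^\infty$. With respect to the Ornstein–Uhlenbeck process ($\theta=0$, generator $\mathcal L_0$), the path has density

$$\exp\Big(a(X_t)-a(x)-\int_0^t\big(\mathcal L_0a+\tfrac12|\nabla a|^2\big)(X_s)ds\Big).$$

Given the data and $X_t=z$, the Ornstein–Uhlenbeck path is Gaussian, with mean affine in $z$ and covariance free of $z$. So $\mu_t(z)$ is a nondegenerate Gaussian function times the exponential of a function that is bounded with all its derivatives in $(z,\theta)$. For given data, these bounds are locally uniform in $t$, also as $t\downarrow0$. All the differentiations and integrations by parts below are therefore legitimate.

If $\partial_tg=\mathcal Lg+F$, integration by parts gives

$$\frac d{dt}\big\langle(g/m)^2\big\rangle=-\big\langle|\nabla(g/m)|^2\big\rangle+2\int\frac gm\,F\,\pi.\tag{8}$$

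Let $f$ be the error density. A measurement with value $y$ multiplies both $m$ and $g_j$ by $f(y-\cdot)/\langle f(y-\cdot)\rangle$. If $\langle\cdot\rangle^+$ denotes the new average, then

$$\mathbb E\big[\langle\Psi(Y,\cdot)\rangle^+\mid\text{earlier data}\big]=\Big\langle\int\Psi(y,\cdot)f(y-\cdot)dy\Big\rangle.\tag{9}$$

Put $v=\nabla m/m$ and $Q=\nabla^2m/m=\nabla v+vv^*$. A measurement leaves $g_j/m$ unchanged and acts on $v,Q$ by

$$v\mapsto v+\xi_1,\qquad Q\mapsto Q+v\xi_1^*+\xi_1v^*+\xi_2,\tag{10}$$

where $\xi_k=\nabla_z^kf(y-z)/f(y-z)$. Under $f(y-z)dy$, $\xi_k$ is centred and has second moment at most $C\tau^{-2k}$.

**Step 2: regularity of the filter.** Put

$$I_1=\langle|v|^2\rangle,\quad I_2=\langle|Q|^2\rangle,\quad D=\langle|\nabla v|^2\rangle,\quad B=\langle|b|^4\rangle,\quad\chi=\min(1,t/h^2).$$

We claim that

$$\mathbb E\int_0^{t_*}\chi^2(D+I_1)dt\le\frac{C\kappa}{h^2},\qquad\mathbb E[\chi^2I_1]\le\frac{C\kappa}{h^2},\qquad\mathbb E[\chi^3I_2]\le\frac{C\kappa}{h^4}.\tag{11}$$

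The last two bounds are asserted just before each noisy measurement and at $t_*$.

Apply the identity $\langle F\cdot v\rangle=-\langle\operatorname{div}_\pi F\rangle$ to $F=\zeta^4|v|^2v$, with $0\le\zeta\le1$ smooth. This gives

$$\langle\zeta^4|v|^4\rangle\le C\big\langle\zeta^4|v|^2|\nabla v|+(\zeta^4|b|+\zeta^3|\nabla\zeta|)|v|^3\big\rangle.$$

Take first $\zeta=1$, and then a compactly supported $\zeta$ equal to $1$ on $A'$. Young's inequality yields

$$I_1^2+I_2\le C(D+B),\qquad\big\langle\mathbf 1_{A'}(|v|^4+|Q|^2)\big\rangle\le C(D+I_1).\tag{12}$$

Next, differentiating (7) in space gives

$$(\partial_t-\mathcal L)\nabla m=\nabla b\,\nabla m,\qquad(\partial_t-\mathcal L)\nabla^2m=\nabla b\,\nabla^2m+\nabla^2m\,\nabla b+\sum_k\partial_km\,\nabla^2b_k.$$

Apply (8) to each component and use (5):

$$I_1'\le-D-\tfrac12I_1,\qquad I_2'\le-I_2+Ch^{-1}\sqrt{I_1I_2}\le Ch^{-2}I_1.$$

Since $\chi'=h^{-2}\mathbf 1_{t<h^2}$, the first part of (12) and Young's inequality now give

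$$(\chi^2I_1)'\le-\tfrac12\chi^2(D+I_1)+C(h^{-4}+B)\mathbf 1_{t<h^2},\tag{13}$$

$$(\chi^3I_2)'\le Ch^{-2}\big(\chi^2(D+I_1)+B\mathbf 1_{t<h^2}\big).\tag{14}$$

By the Gaussian representation in Step 1, $I_k=O(t^{-k})$ as $t\downarrow0$. So $\chi^2I_1$ and $\chi^3I_2$ start from $0$. Also,

$$\mathbb E\int_0^{h^2\wedge t_*}B\,dt\le\int_0^{h^2}\mathbb E|b(X_t)|^4dt\le Ch^2(1+|x|^4)\le C\kappa h^{-2}.$$

By (9) and (10), a measurement raises $I_1$ by at most $C\tau^{-2}$ in conditional mean, and $I_2$ by at most $C(\tau^{-2}I_1+\tau^{-4})$. Integrating (13), adding the jumps and using (6) proves the first two bounds of (11). Doing the same with (14) then proves the third.

**Step 3: the corrector.** Fix $j$ and omit it from $u_j,\phi_j,\psi_j,g_j$. We construct an approximate solution $\mathcal Am$ of the second equation in (7). Put

$$V=\frac{\nabla\Delta u}\pi,\qquad U=-\frac{2\nabla^2u}\pi,\qquad F=Vm+U\nabla m,\qquad\mathcal Am=\operatorname{div}_\pi F.$$

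These functions are supported in $A_j$. The function $1/\pi$ and its first two derivatives are bounded on $A'$. Hence $|V|+|\nabla U|\le Ch^{\alpha+2}$ and $|U|\le Ch^{\alpha+3}$. Since $\operatorname{div}_\pi V=\phi/\pi$, we can write

$$\frac{\mathcal Am}m=\frac\phi\pi+\tilde V\cdot v+\operatorname{tr}(UQ),\qquad\Big|\frac\phi\pi\Big|\le Ch^{\alpha+1},\quad|\tilde V|\le Ch^{\alpha+2}.\tag{15}$$

We claim that, between measurements,

$$(\partial_t-\mathcal L)\mathcal Am=-\operatorname{div}_\pi(\psi m+\mathcal E),\qquad|\mathcal E/m|\le Ch^{\alpha+2}\mathbf 1_{A_j}(|v|+|Q|).\tag{16}$$

The adjoint of $\nabla\mathcal L=(\mathcal L+\nabla b)\nabla$ is $\mathcal L\operatorname{div}_\pi=\operatorname{div}_\pi(\mathcal L+\nabla b)$. So the left side of (16) is $-\operatorname{div}_\pi$ applied to

$$(\mathcal LV+\nabla b\,V)m+\big(\nabla V+\mathcal LU+\nabla b\,U-U\nabla b\big)\nabla m+\sum_k\partial_kU\,\partial_k\nabla m,\tag{17}$$

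where $(\nabla V)_{ik}=\partial_kV_i$.

Let $\Omega$ be the antisymmetric part of $\nabla V$. Expanding $\psi=\frac12\nabla\operatorname{div}_\pi V$ gives

$$(\mathcal LV+\nabla b\,V-\psi)_i=\pi^{-1}\sum_k\partial_k(\pi\Omega_{ik}).$$

Moreover $\sum_{i,k}\partial_i\partial_k(\pi\Omega_{ik}m)=0$. Under $\operatorname{div}_\pi$, the first term of (17) may therefore be replaced by $\psi m-\Omega\nabla m$. This proves the identity in (16), with

$$\mathcal E=\big(\nabla V-\Omega+\mathcal LU+\nabla b\,U-U\nabla b\big)\nabla m+\sum_k\partial_kU\,\partial_k\nabla m.$$

The terms of size $h^{\alpha+1}$ cancel, because

$$\nabla V-\Omega=\frac{\nabla^2\Delta u}\pi+O(h^{\alpha+2}),\qquad\mathcal LU=-\frac{\nabla^2\Delta u}\pi+O(h^{\alpha+2}).$$

This gives the bound in (16).

**Step 4: the corrected score.** Put $H=(g-\chi^2\mathcal Am)/m$. By (7) and (16), $(\partial_t-\mathcal L)(Hm)=\operatorname{div}_\pi G$, where

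$$G=-(1-\chi^2)\psi m+\chi^2\mathcal E-2\chi\chi'F.$$

Using $h^2|v|^2\le1+h^4|v|^4$ for the last term, we obtain

$$|G/m|^2\le C\mathbf 1_{A_j}\Big(h^{2\alpha}\mathbf 1_{t<h^2}+h^{2\alpha+4}\chi^2\big(|v|^2+|v|^4+|Q|^2\big)\Big).$$

Identity (8) gives

$$\langle H^2\rangle'=-\langle|\nabla H|^2\rangle-2\langle\nabla H\cdot G/m\rangle\le\langle|G/m|^2\rangle.$$

Now restore the index $j$. The cubes $A_j\subset A'$ are disjoint, so (12) yields

$$\frac d{dt}\sum_j\langle H_j^2\rangle\le Ch^{2\alpha}\mathbf 1_{t<h^2}+Ch^{2\alpha+4}\chi^2(D+I_1).$$

By (11), the expected integral of the right side over $[0,t_*]$ is at most $Ch^{2\alpha+2}\kappa$.

At a measurement, (10) and (15) show that $H_j$ changes by

$$-\chi^2\big((\tilde V_j+2U_jv)\cdot\xi_1+\operatorname{tr}(U_j\xi_2)\big).$$

This is centred under $f(y-z)dy$ for every $z$, so there is no cross term in (9). The conditional mean of $\sum_j\langle H_j^2\rangle$ thus rises by at most

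$$C\big(h^{2\alpha+4}\tau^{-2}+h^{2\alpha+6}\tau^{-2}\chi^2I_1+h^{2\alpha+6}\tau^{-4}\big).$$

By (6) and (11), the $K$ jumps contribute at most $Ch^{2\alpha+2}\kappa$ in expectation.

Before the first measurement, $g_j/m=\mathbb E[\int_0^t\psi_j(X_s)\cdot dW_s\mid X_t=\cdot\,]$, so $\langle(g_j/m)^2\rangle\le Ct$. Also $\chi^4(1+I_1+I_2)\to0$ as $t\downarrow0$. Hence $\langle H_j^2\rangle$ starts from $0$, and at time $t_*$ we have

$$\mathbb E\sum_j\langle H_j^2\rangle\le Ch^{2\alpha+2}\kappa.$$

By (15) and (11), at the same time,

$$\mathbb E\sum_j\Big\langle\Big(\frac{\chi^2\mathcal A_jm}m\Big)^2\Big\rangle\le Ch^{2\alpha+2}\,\mathbb E\big[1+h^2\chi^2I_1+h^4\chi^3I_2\big]\le Ch^{2\alpha+2}\kappa.$$

The trace of the Fisher information is $\mathbb E\sum_j\langle(g_j/m)^2\rangle$ at $t_*$, so the bound follows.

The same bound holds just before each measurement, which lets us apply (9) to $g_j/m$. The quantity $\langle g_j/m\rangle$ starts from $0$, is constant between measurements by (7), and keeps its expectation at a measurement by (9). Hence the scores are centred. ∎

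#### 6.2.2 Proof of Proposition 2

We always add $X_0$ and the randomisation to the data. Their information is $\sum_j\int\phi_j^2/\pi_\theta\le CMh^{2\alpha+2+d}$.

**(i)** Reveal the path on $[0,T]$. By Girsanov's formula, this adds $T\sum_j\int|\psi_j|^2\pi_\theta\le CMTh^{2\alpha+d}$.

**(ii)** Let $K=\lfloor\tau^2/h^2\rfloor$. Reveal $X_{t_i}$ whenever $i$ is a multiple of $K+1$, completing the last block by repeating $t_N$. Given $X_{t_i}$, the law of $Y_i$ is free of $\theta$. By the Markov property, each block is, conditionally on the past, an experiment as in Lemma 3. The conditional scores are centred, so their informations add.

It remains to bound $\mathbb E\kappa$. Put $a=2\alpha+d+4$. From $\mathcal L|y|^a\le C-c|y|^a$ we get $P_t|\cdot|^a\le|\cdot|^a+C$ for all $t$. Since $t_{i+1}$ is known at time $t_i$, it follows that $\mathbb E|X_{t_i}|^a\le CN$ for $i\le N$. Thus

$$h^4\,\mathbb E|X_{t_i}|^4\le Ch^4N^{4/a}\le C.$$

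There are at most $1+N/(K+1)$ blocks, and $K+1\ge\max(1,\tau^2/h^2)$. This proves (ii).

**(iii)** Reveal every $X_{t_i}$. Let $\mathsf i(t,x)$ be the information in $X_t$ given $X_0=x$. In the notation of Step 1 above, with no measurements, $\mathsf i=\langle H^2\rangle$, where now $H=g/m$ and $\langle H\rangle=0$.

By (5) and synchronous coupling, $|\nabla P_sH|\le e^{-s/4}P_s|\nabla H|$. This gives the local Poincaré inequality

$$P_tH^2-(P_tH)^2=\int_0^tP_s|\nabla P_{t-s}H|^2ds\le2P_t|\nabla H|^2.$$

Combining it with (7) and (8),

$$\partial_t\mathsf i=-\langle|\nabla H|^2\rangle+2\langle\psi\cdot\nabla H\rangle\le-\tfrac14\mathsf i+2P_t|\psi|^2(x).$$

For $s\ge1$, Proposition 1(i) gives $P_s|\psi|^2\le Ch^{2\alpha+d}$. Therefore

$$\mathsf i(t,x)\le2\int_0^{t\wedge1}P_s|\psi|^2(x)ds+Ch^{2\alpha+d}.$$

The function $\Phi=\int_0^1P_s|\psi|^2ds$ satisfies $0\le\Phi\le C$ and

$$\Phi-P_t\Phi=\int_0^{t\wedge1}P_s|\psi|^2ds-\int_{t\vee1}^{t+1}P_s|\psi|^2ds.$$

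Hence $\mathsf i(t,x)\le2(\Phi-P_t\Phi)(x)+Ch^{2\alpha+d}$. Apply this with $x=X_{t_{i-1}}$ and $t=t_i-t_{i-1}$, where $t_0=0$, and sum the expectations over $i$. The terms in $\Phi$ telescope, which proves (iii). ∎

## A Additional proofs

### A.1 Proof of Lemma 1

We omit $k$ and write the cell as $[t,t+r^2]$. The polynomial $\tilde b(y)=\beta^*q((y-x)/h)$ is the Taylor polynomial of $b$ at $x$. Assumptions 1 and 4 give $|b(y)-\tilde b(y)|\le C|y-x|^\alpha$ for all $y\in\mathbb R^d$. The Gronwall and Burkholder inequalities give

$$\sup_{t\le s\le t+r^2}|X_s-X_t|\le r(\zeta+C|z|),\tag{18}$$

where $\zeta\ge0$ and $\mathbb E_k\zeta^a\le C_a$ for every $a\ge1$.

**Probed cells.** The instrument is bounded. Chebyshev's inequality, applied to each of the $d+\ell+1$ bursts, gives

$$\mathbb P_k(w\ne0)\le C(1+|z|)^{-2(d+\ell+1)}.$$

Under $\mathbb E_k$, $w$ is independent of $(\hat q,R)$. The bursts $\tilde Z^a$ have independent centred errors and are taken at a uniform time. Hence

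$$\mathbb E_ke=r^{-2}\,\mathbb E_k\int_t^{t+r^2}(b-\tilde b)(X_s)ds.$$

With (18), we find

$$|\mathbb E_ke|\le Ch^\alpha(1+|z|)^\alpha,\quad\mathbb E_k|\hat q|^2\le C(1+|z|)^{2\ell},\quad\mathbb E_k|e|^2\le Cr^{-2}(1+|z|)^{2\ell+2}.$$

This proves (2) and the first part of (3).

**Regular design.** The mean of $p/2$ errors is $O(r)$ in every $L^a$. So $|Z-X_t|$ also satisfies a bound of the form (18). Since $r=h/\Lambda$, for $\Lambda$ large,

$$\mathbb P_k(w\ne0)\le C_a(1+|z|)^{-a}\qquad\text{for every }a.\tag{19}$$

By (18), all conditional moments of $\bar q$ and of $re$ are bounded by polynomials in $|z|$. Only those of $re$ involve $\Lambda$. Hölder's inequality gives the second part of (2) and the first part of (3).

For the first part of (2), condition further on the first half of the cell, and let $y=X_{t+r^2/2}$. Put

$$F_1(u)=\mathbb E_y\big[X_{(u-1/2)r^2}\big]-x,\qquad F_2(u)=\mathbb E_y\big[\tilde b(X_{(u-1/2)r^2})\big].$$

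The conditional mean of $e$ is the Riemann sum, with step $1/p$, of $-r^{-2}\varphi'F_1-\varphi F_2$.

For a polynomial $g$, the function $P_sg$ solves $\partial_sP_sg=\mathcal LP_sg$ and has polynomial growth. Consider a parabolic cylinder at $(s,y)$, $s\le1$, of radius $\rho=\frac12\min(\sqrt s,(1+|y|)^{-1})$. After rescaling to radius one, the coefficients are bounded, Lipschitz and uniformly elliptic. The interior Schauder estimate (Krylov, 1996, Chapter 8) bounds the time derivative of a solution on a smaller cylinder by $C\rho^{-2}$ times the supremum of the solution.

The coefficients do not depend on time, so the estimate can be iterated on difference quotients in time. This gives

$$s^a|\partial_s^aP_sg(y)|\le C_a(1+|y|)^{2a+\deg g}.$$

On the support of $\varphi$, every derivative of $F_1$ and $F_2$ is thus bounded by a polynomial in $|y|$.

By Poisson summation, the Riemann sum differs from the integral by at most $C_ar^{-2}p^{-a}(1+|y|)^{C_a}$. Choose $a\ge2$ with $2a-2\ge\alpha$, so that $r^{-2}p^{-a}\le h^\alpha$. After integration by parts, the integral is

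$$\int\varphi(u)\,\mathbb E_y\big[(b-\tilde b)(X_{(u-1/2)r^2})\big]du.$$

The conditional mean of $e$ is therefore at most $Ch^\alpha(1+|y-x|/h)^C$ in norm. Now (18), (19) and Hölder's inequality complete the proof of (2).

**Second part of (3).** Fix $z$ with $|z|\ne1$ and let $\Lambda\to\infty$. Divided by $h$, the increments in (18) and the averaged errors tend to $0$ in conditional probability. This is uniform in $h$, $x$ and the unknown parameters. In the regular design we also have $p\ge\Lambda^2$, so $p^{-1}\sum_i\varphi(i/p)\to1$.

Hence $w\bar q^*\to(qq^*)(z)\mathbf 1_{|z|\le1}$ in conditional probability, with the same uniformity. The first part of (3) turns this into $L^1$ convergence and provides the bound $C\omega(z)$. Dominated convergence concludes. ∎

### A.2 Proof of Lemma 2

Let $g(y)=\mathbb E[\Xi_1\mid X_0=y]$. The mean is $\pi(g)=O(1)$. For $i\le1$, $|\operatorname{Cov}(\Xi_0,\Xi_i)|\le Ch^{-d}$. For $i\ge2$, the Markov property and Proposition 1(ii) give

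$$|\operatorname{Cov}(\Xi_0,\Xi_i)|=\big|\mathbb E[\Xi_0\,(P_{i-2}g-\pi(g))(X_1)]\big|\le Ch^{-d/2}e^{-ci}.$$

The variance is thus at most $C/(Sh^d)\le Ch^{2\alpha}$. ∎

### A.3 Proof of Proposition 1

Let $\vartheta_t$ be the flow of $b$. Under Assumptions 1 and 3, Menozzi *et al.* (2021, Theorem 1.2 and Remark 1.3) prove that, for $0<t\le1$,

$$ct^{-d/2}e^{-C|\vartheta_t(y')-y|^2/t}\le p_t(y',y)\le Ct^{-d/2}e^{-c|\vartheta_t(y')-y|^2/t}.\tag{20}$$

Let $\mathcal V(y)=\exp(\epsilon\sqrt{1+|y|^2})$. For small $\epsilon$, Assumptions 1–3 give $\mathcal L\mathcal V^i\le C-c\mathcal V^i$ for $i=1,2$. So $P_1\mathcal V\le e^{-c}\mathcal V+C$. By (20), $P_1$ also satisfies a uniform minorisation on each sublevel set of $\mathcal V$.

Under these two conditions, Harris' theorem (Hairer and Mattingly, 2011) gives a unique invariant law and

$$|P_kg-\pi(g)|\le Ce^{-ck}\mathcal V\,\|g\|_\infty,$$

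with constants depending only on those in the conditions. Since $\pi(\mathcal V^2)\le C$, (ii) follows.

The upper bounds in (i) follow from (20) at $t=1$ and the Chapman–Kolmogorov equation. So does the lower bound, because $\pi$ gives mass at least $1/2$ to a fixed ball.

Finally, for $y\in A'$ and $u\le1$,

$$|\vartheta_u(y')-y|\ge e^{-L}|y'-\vartheta_{-u}(y)|\ge e^{-L}(|y'-y|-Cu).$$

By (20), $\int|y-y'|^2p_u(y',y)\pi(y')dy'\le Cu$. Integrating over $|y-x|\le h$ gives (iii). ∎
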